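\documentclass[envcountsame,11pt]{llncs}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MU}{\textsc{Max-Utility Matching with Instability Costs}}
\newcommand{\MS}{\textsc{Max-Size Matching with Instability Costs}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Large bipartite matchings with bounded instability:\\ a 2/3-approximation for every budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite graph whose vertices rank their neighbors, tolerating some blocking edges can double the size of a matching. We study how large a matching can be found if each edge has a cost and the total cost of the blocking edges must stay within a given budget. A stable matching achieves half of the optimum. We give a polynomial-time algorithm that achieves $2/3$ of the optimum and never exceeds the budget, for all non-negative costs, all budgets, and preferences with ties. The case of budget zero already contains the known $2/3$-approximations for maximum stable matching with ties and for maximum socially stable matching. For edge utilities that agree with the preferences, we obtain the ratio $2/3-\eps$. Under the Unique Games Conjecture, any constant ratio above $2/3$ is \NP-hard to achieve, even for unit costs and even if the budget may be exceeded by a factor of $|V|^{1-\eps}$.

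We also treat popular matchings under strict preferences. Approximating the largest popular matching with at most $k$ blocking edges within a constant ratio above $1/2$ is \NP-hard, even with master lists on both sides. However, the ratio $2/3-\eps$ can be achieved within the budget by a matching of unpopularity factor $O(1/\eps)$.
\end{abstract}

\section{Introduction}

An instance of the stable matching problem is a bipartite graph whose vertices are agents, each ranking its possible partners. An edge \emph{blocks} a matching if both of its endpoints would rather use this edge than keep what the matching gives them. Gale and Shapley~\cite{GS62} proved that a \emph{stable} matching, one without blocking edges, always exists. Stability has a price, though: a stable matching may be only half as large as a maximum matching. It is therefore natural to ask how many more agents can be matched if a limited amount of instability is accepted.

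The known answers are mostly negative. The least number of blocking edges of a maximum matching is inapproximable within polynomial factors~\cite{BMM10,HIM09}, and gaining $t$ edges over a stable matching with at most $k$ blocking edges is $\mathsf{W}[1]$-hard with parameter $k+t$~\cite{GJR+20}.

Schlotter and Cseh~\cite{SC22} introduced a model in which each edge has a \emph{utility} and a \emph{cost}, and a central authority pays for the blocking edges out of a fixed \emph{budget}. They asked for a matching of maximum utility that respects the budget and is \emph{popular}, meaning that no other matching defeats it in a vote among the agents. They showed that finding an exact optimum is intractable in very restricted cases, also when popularity is weakened to Pareto-optimality.

In this paper we keep the budget of their model as a hard constraint, and approximate the objective. For the size of the matching, a stable matching gives the ratio~$1/2$ without spending anything. To our knowledge no better ratio was known for arbitrary budgets, even with unit costs. We show that the ratio $2/3$ can be achieved for every budget, and that under the Unique Games Conjecture (UGC) this is best possible. Thus the trade-off between size and stability, inapproximable along the stability axis, has a constant approximation threshold along the size axis. We then determine what popularity costs: if it is required exactly, the threshold drops to $1/2$, but a bounded unpopularity factor costs almost nothing.

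\subsection{Related work}

We first recall results on almost stable matchings, then on approximating the size of a matching, and finally on popularity.

\paragraph{Almost stable matchings.}
Bir\'o et al.~\cite{BMM10} proved that minimizing the number of blocking edges over maximum matchings is \NP-hard to approximate within $n^{1-\eps}$. Hamada et al.~\cite{HIM09} extended this to lists of length three. Gupta et al.~\cite{GJR+20} began the parameterized study of the trade-off, and Chen et al.~\cite{CRS25} ruled out parameterized approximations of the number of blocking edges. Glitzner and Manlove~\cite{GM26} bound the number of blocking edges at each agent. For strict preferences and positive integer costs, exact algorithms are known whose running time has the budget in the exponent~\cite{SC22}.

\paragraph{Approximation with budget zero.}
If preferences contain ties, finding a maximum stable matching is \NP-hard. McDermid~\cite{McD09} gave a $2/3$-approximation, and Kir\'aly~\cite{Kir13} and Paluch~\cite{Pal14} gave faster ones. Askalidis et al.~\cite{AIK+13} obtained the same ratio for \emph{socially stable} matchings, which only edges from a prescribed set may block, and proved it optimal under the UGC. Cs\'aji~\cite{Csa23} unified and extended these algorithms using the edge duplication technique of Yokoi~\cite{Yok21}. In all these problems the input says which edges may block. With a positive budget, the algorithm has to choose them.

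\paragraph{Popular and nearly popular matchings.}
Under strict preferences, stable matchings are popular~\cite{Gar75}. The unpopularity factor is due to McCutchen~\cite{McC08}. Kavitha~\cite{Kav14} showed how to trade it against size by running the Gale--Shapley algorithm with several levels. Finding a maximum-utility popular matching is \NP-hard~\cite{FKPZ19}, and Faenza and Kavitha~\cite{FK22} circumvented this by allowing unpopularity factor~$2$. These algorithms do not control the cost of the blocking edges.

\subsection{Our results and structure of the paper}

All our graphs are bipartite. Table~\ref{tab:summary} lists the results. Statements marked with ($\star$) are proved in full in Appendix~\ref{sec:appendix}.

\paragraph{Sections~\ref{sec:prelim} and~\ref{sec:hardness}.}
After defining the problem, we establish the limits of approximation. Theorem~\ref{thm:popular} shows that for popular matchings with at most $k$ blocking edges, no constant ratio above $1/2$ is achievable unless $\mathsf{P}=\NP$. Theorem~\ref{thm:ugc} shows, under the UGC, that without popularity no constant ratio above $2/3$ is achievable, even for unit costs and a polynomially inflated budget.

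\paragraph{Section~\ref{sec:algorithm}.}
Our main result is Theorem~\ref{thm:main}, a $2/3$-approximation of the size for arbitrary costs and budgets. Its key step replaces the cost of blocking edges, a quadratic function of the matching, by an affine upper bound, while losing at most a third of the size and nothing in the budget. The method gives the ratio $2/3-\eps$ for utilities aligned with the preferences (Theorem~\ref{thm:aligned}).

\paragraph{Section~\ref{sec:near}.}
For strict preferences and aligned utilities, we show that every matching can be made nearly popular without creating a new blocking edge, and with only a small loss of utility (Theorem~\ref{thm:near}). This yields the ratio $2/3-\eps$ with unpopularity factor $O(1/\eps)$.

\section{Preliminaries}
\label{sec:prelim}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:problem} states the problem and reduces it to strict preferences.

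\subsection{Model and notation}
\label{sec:notation}

\paragraph{Graphs.}
Let $G=(A,B;E)$ be a bipartite graph with $V=A\cup B$, and let $E(v)$ be the set of edges at~$v$. Our algorithms allow parallel edges, and our reductions do not use them. For a matching $M$, we let $M(v)$ be the edge of $M$ at $v$, or $\emptyset$ if there is none. For $x\in\mathbb{R}^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x(e)$. A \emph{fractional matching} is a vector $x\ge 0$ with $x(E(v))\le 1$ for all $v$. We identify a matching with its characteristic vector, and write $[n]=\{1,\dots,n\}$.

\paragraph{Preference systems.}
Each vertex $v$ has a weak order $\succeq_v$ on $E(v)$ and prefers every edge to~$\emptyset$. Preferences are \emph{strict} if there are no ties. The sets
\[P_v(e)=\{e'\in E(v): e'\succeq_v e\}\qquad (e\in E(v))\]
are the \emph{prefixes} of $v$. A set $H\subseteq E$ is an \emph{upper set} if $P_a(e)\cup P_b(e)\subseteq H$ for every $e=(a,b)\in H$. A \emph{master list} for one side is an ordering of that side from which all vertices of the other side derive their preferences.

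A function $\omega\colon E\to\mathbb{N}$ is \emph{aligned} if $e\succeq_v e'$ implies $\omega(e)\ge\omega(e')$. We put $\omega(\emptyset)=0$. The function $\omega\equiv1$ is aligned with all preferences. Another example is a market where agents rank partnerships by the value that they create, as with globally ranked pairs~\cite{ALMO08}.

\paragraph{Stability and popularity.}
An edge $e=(a,b)$ \emph{blocks} $M$ if $M$ contains no edge of $P_a(e)\cup P_b(e)$. The set of blocking edges is $\bp(M)$, and $M$ is \emph{stable} if this set is empty. Let $\phi(N,M)$ be the number of vertices $v$ that prefer $N(v)$ to $M(v)$. A matching $M$ has \emph{unpopularity factor at most $\rho$} if $\phi(N,M)\le\rho\,\phi(M,N)$ for all matchings $N$. It is \emph{popular} if this holds with $\rho=1$. We consider popularity only under strict preferences.

\subsection{Problem definitions and initial results}
\label{sec:problem}

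The following is the problem of~\cite{SC22} without the popularity requirement.

\begin{center}
\fbox{\parbox{14.5cm}{
\MU:\\[3pt]
\begin{tabular}{p{1.4cm}p{12.4cm}}
Input: & A bipartite preference system $(G,\succeq)$, utilities $\omega\colon E\to\mathbb{N}$, costs $c\colon E\to\mathbb{N}$, and a budget $k\in\mathbb{N}$.\\
Task: & Find a matching $M$ with $c(\bp(M))\le k$ that maximizes $\omega(M)$.
\end{tabular}}}
\end{center}

Numbers are given in binary and may be zero. We call $M$ \emph{affordable} if $c(\bp(M))\le k$, and write $\opt$ for the largest utility of an affordable matching. Stable matchings are always affordable. The case $\omega\equiv1$ is \MS. Some assumption on $\omega$ is necessary for any approximation.

\begin{observation}
\label{obs:general}
For general utilities, it is \NP-hard to decide whether $\opt>0$.
\end{observation}

\begin{proof}
For $|A|=|B|$ and costs in $\{0,1\}$, it is \NP-hard to decide whether some perfect matching $M$ has $c(\bp(M))=0$~\cite[Theorem~4.1]{AIK+13}. Add a new edge $(a^*,b^*)$ of cost $0$ on two new vertices, and let it be the only edge of positive utility. Join $a^*$ to each $b\in B$ by an edge of cost~$1$ that $b$ ranks last, and let $a^*$ rank $b^*$ last. With $k=0$, a matching containing $(a^*,b^*)$ is affordable exactly if its other edges form a perfect matching of the required kind.
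\qed
\end{proof}

We handle ties as a special case of a more general cost model. An \emph{objection} is a triple $(e,P_a,P_b)$, where $e=(a,b)$ is an edge and $P_a,P_b$ are prefixes of $a$ and $b$ containing $e$. A matching \emph{raises} the objection if it contains no edge of $P_a\cup P_b$. Given a list of objections with non-negative costs, a matching is affordable if the objections that it raises cost at most $k$ in total. Blocking edges correspond to the \emph{ordinary} objections $(e,P_a(e),P_b(e))$. Longer prefixes describe pairs that complain only if both would gain enough, as in~\cite{Csa23}. With several objections per edge, the cost of a blocking edge can grow with the gains of its endpoints.

\begin{lemma}
\label{lem:strict}
An instance with ties and objections can be transformed in polynomial time into an instance with strict preferences and edge costs, so that affordable matchings of either instance translate into affordable matchings of the other with the same utility. If $\omega$ is aligned and all objections are ordinary, then the new utilities are aligned.
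\end{lemma}

\begin{proof}
Break ties arbitrarily and give the original edges cost $0$. For each objection $o=(e,P_a,P_b)$ add an edge $e_o$ parallel to $e$, with the utility of $e$ and the cost of $o$. Each endpoint $v$ ranks $e_o$ below all of $P_v$ and above all other original edges. New edges in the same gap are ordered arbitrarily.

A matching of original edges raises $o$ exactly if $e_o$ blocks it. In any other matching we can replace each $e_o$ by $e$. This makes both endpoints better off, so it creates no blocking edge. Finally, if $\omega$ is aligned, then tied edges have equal utility, and an ordinary objection is inserted at the end of the tie of its edge. Hence alignment is preserved.
\qed
\end{proof}

\section{Hardness results}
\label{sec:hardness}

Under strict preferences a stable matching is popular, affordable and maximal. So it is a $1/2$-approximation of the largest affordable popular matching. This cannot be improved, even on the master list instances that are solved exactly in~\cite{SC22} when $k$ is constant.

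\begin{theorem}[$\star$]
\label{thm:popular}
For every $\eps>0$, it is \NP-hard to approximate the largest size of a popular matching with at most $k$ blocking edges within the ratio $1/2+\eps$, even if
\begin{itemize}
\item the graph is bipartite and preferences are strict, and
\item both sides admit a master list.
\end{itemize}
\end{theorem}

Without popularity, the limit is $2/3$. For $k=0$ and costs in $\{0,1\}$ this is due to Askalidis et al.~\cite{AIK+13}. We adapt their reduction so that it needs no edges of cost zero and tolerates a large violation of the budget.

\begin{theorem}[$\star$]
\label{thm:ugc}
Assume the UGC, and let $0<\eps<1/3$. Given a bipartite instance with strict preferences and integers $k$ and $t$, it is \NP-hard to distinguish between the following cases:
\begin{itemize}
\item some popular matching with at most $k$ blocking edges has size at least $t$;
\item every matching with at most $k|V|^{1-\eps}$ blocking edges has size less than $(2/3+\eps)t$.
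\end{itemize}
\end{theorem}

Both reductions are built from \emph{switches}. A switch has vertices $a,a'\in A$ and $b,b'\in B$, a \emph{middle edge} $(a,b)$, and edges $(a,b')$ and $(a',b)$. Both $a$ and $b$ prefer the middle edge to their other edge in the switch. A \emph{cyclic} switch also has the edge $(a',b')$, which both of its endpoints rank last. A switch is \emph{open} in a matching containing $(a,b')$ and $(a',b)$. It is \emph{closed} in a matching containing the middle edge and, if the switch is cyclic, also $(a',b')$. Opening a non-cyclic switch gains one edge and makes the middle edge blocking.

\medskip\noindent
\textit{Proof sketches.}
For Theorem~\ref{thm:popular} we reduce from \textsc{3-Colorability}. Each pair of a vertex and a color is represented by a cluster of cyclic switches, and there are many further non-cyclic switches. Once any of the latter is open, popularity forces a fully open cluster for each vertex. The budget then forces these clusters to form a proper coloring.

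For Theorem~\ref{thm:ugc} we replace each vertex of a graph by a large cluster of switches, and join adjacent clusters completely. Opening the clusters of an independent set creates only linearly many blocking edges. A potential argument shows that no matching gains much more unless it has almost quadratically many.

\section{Algorithms for arbitrary budgets}
\label{sec:algorithm}

This section proves our main result.

\begin{theorem}
\label{thm:main}
Given a bipartite instance of \MS, possibly with ties, an affordable matching of size at least $\frac23\opt$ can be found in deterministic polynomial time. The same holds if costs are given for a list of objections.
\end{theorem}

By Lemma~\ref{lem:strict}, we may assume strict preferences and edge costs throughout this section.

\paragraph{The relaxation.}
We add slack variables to the usual stability constraints~\cite{Rot92}:
\begin{equation}
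\tag{LP}\label{LP}
\begin{array}{ll}
\text{maximize}\quad & \omega\cdot x\\[2pt]
\text{subject to}\quad & x(P_a(e)\cup P_b(e))+y(e)\ge 1\quad\text{for all } e=(a,b)\in E,\\[2pt]
& c\cdot y\le k,\quad y\ge0,\quad x\text{ is a fractional matching.}
\end{array}
\end{equation}
An affordable matching and its set of blocking edges form a feasible solution, so the optimum of~\eqref{LP} is at least $\opt$.

Sampling a matching from $x$ does not respect the budget. If each endpoint of $e$ has half a unit of $x$ on better edges, then $y(e)$ can be zero although $e$ blocks with probability $1/2$. We would like a \emph{single} endpoint to satisfy the constraint of $e$. The vector $2x$ has this property, which is how one rounds partial vertex covers~\cite{BB98}, but $2x$ is not a fractional matching. We will therefore let the vertices reject parts of $2x$ according to their preferences. A vertex may reuse the amount that its neighbors rejected on edges lower in its list.

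\paragraph{Stable allocations.}
To compute an outcome of this process, we use the algorithm of Iwata and Yokoi~\cite{IY20} for the polymatroid version of Fleiner's matroid kernels~\cite{Fle01}. We need the following special case. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{theorem}[Iwata and Yokoi~\cite{IY20}]
\label{thm:IY}
Let $X$ be a finite set. For $i=1,2$, let $>_i$ be a linear order on $X$, and let $\mathcal{F}_i$ be a laminar family covering $X$ with rational capacities $\kappa_i\ge0$. In polynomial time one can find $w\in\mathbb{Q}_{\ge0}^X$ such that $w(C)\le\kappa_i(C)$ for all $i$ and $C\in\mathcal{F}_i$, and such that for every $\xi\in X$ there are $i$ and $C\in\mathcal{F}_i$ with
\[\xi\in C,\qquad w(C)=\kappa_i(C),\qquad w(\xi')=0\ \text{ for all $\xi'\in C$ with $\xi>_i\xi'$.}\]
\end{theorem}

We say that the constraint of such a set $C$ \emph{dominates} $\xi$. In the terms of~\cite{IY20}, each laminar system defines a polymatroid, whose saturation and exchange capacities are read off from the listed constraints. Their algorithm finds a \emph{stable allocation}: a common feasible vector in which each element, in one of the two polymatroids, can be increased neither alone nor at the expense of a lower-ranked element. The smallest tight set containing the element in that system is the required~$C$.

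The next lemma is the core of the paper.

\begin{lemma}
\label{lem:double}
Given a rational fractional matching $x$, one can find in polynomial time a fractional matching $z$ with the following properties.
\begin{itemize}
\item[\textup{(i)}] For each edge $e=(a,b)$,
\[\max_{v\in\{a,b\}} z(P_v(e))\ \ge\ \min\Bigl\{1,\ 2\max_{v\in\{a,b\}}x(P_v(e))\Bigr\}.\]
\item[\textup{(ii)}] For each upper set $H$, we have $2x(H)\le z(H)+2\lfloor z(H)\rfloor$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the \emph{owner} of an edge $e$ be an endpoint $v$ that maximizes $x(P_v(e))$, and let $O(v)$ be the set of edges owned by $v$. These sets partition $E$.

\paragraph{Construction.}
Each edge $e$ has two non-negative variables, $f(e)$ and $g(e)$. A vertex $v$ with preference list $e_1,e_2,\dots$ ranks its variables as $f(e_1),g(e_1),f(e_2),g(e_2),\dots$, and imposes the constraints
\begin{align}
f(e)&\le 2x(e) &&\text{for each } e\in E(v), \tag{c1}\label{c1}\\
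f(P)+g(P\cap O(v))&\le 2x(P) &&\text{for each prefix $P$ of $v$}, \tag{c2}\label{c2}\\
f(E(v))+g(E(v))&\le 1. \tag{c3}\label{c3}
\end{align}
The variable sets of these constraints are singletons or members of one chain. Distinct vertices on the same side have disjoint sets of variables. So the constraints of $A$ form a laminar system, and so do those of $B$. If a set occurs twice, we keep the smaller capacity. On each side, extend the rankings of the vertices to one linear order. Apply Theorem~\ref{thm:IY}, and put $z=f+g$. By~\eqref{c3}, $z$ is a fractional matching.

\paragraph{Property (i).}
The variable $g(e)$ is dominated by a constraint of an endpoint $v$ of $e$. All positive variables in this constraint belong to edges of $P_v(e)$. If the constraint is~\eqref{c3}, then $z(P_v(e))=1$. Otherwise it is~\eqref{c2} for some prefix $P\supseteq P_v(e)$, and $v$ owns $e$. In this case $z(P_v(e))\ge 2x(P)\ge 2x(P_v(e))$, and (i) follows from the choice of the owner.

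\paragraph{Rejections.}
Let $d=2x-f$, which is non-negative by~\eqref{c1}. We say that $v$ \emph{rejects} $e$ if $f(e)$ is dominated by constraint~\eqref{c3} of $v$. We claim that every edge $e$ with $d(e)>0$ is rejected by one of its endpoints.

Constraint~\eqref{c1} is not tight for $e$. Suppose that $f(e)$ is dominated by~\eqref{c2} for a vertex $v$ and a prefix $P\ni e$. Let $P'=P_v(e)\setminus\{e\}$, which is a prefix or empty. Apart from $f(e)$, all positive variables in the constraint belong to edges of $P'$. Therefore
\[2x(P)=f(P')+g(P'\cap O(v))+f(e)<2x(P')+2x(e)\le 2x(P),\]
a contradiction. This proves the claim.

\paragraph{Property (ii).}
Fix an upper set $H$. Write $H_v=H\cap E(v)$, and let $R_v$ be the set of edges of $H_v$ that $v$ rejects. By the claim, $d(H)\le\sum_v d(R_v)$. Let $Z=\{v:z(H_v)=1\}$. We show that
\begin{equation}
\label{eq:local}
d(R_v)+g(H_v\cap O(v))\ \le\
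\begin{cases} g(H_v)+1 & \text{if } v\in Z,\\ g(H_v) & \text{if } v\notin Z.\end{cases}
\end{equation}
If $v$ rejects some $e\in H_v$, then $z(P_v(e))=1$ and $P_v(e)\subseteq H_v$, so $v\in Z$. Hence $R_v=\emptyset$ for $v\notin Z$, and~\eqref{eq:local} holds for these vertices.

Now let $v\in Z$. Let $e$ be the worst edge for $v$ in $H_v\cap O(v)$ with $g(e)>0$, and put $P=P_v(e)\subseteq H_v$. If there is no such edge, put $P=\emptyset$. By~\eqref{c2},
\[g(H_v\cap O(v))=g(P\cap O(v))\le d(P).\]
Moreover, $v$ rejects no edge $e'\in P$, because the positive variable $g(e)$ is ranked below $f(e')$. Thus $P$ and $R_v$ are disjoint subsets of $H_v$, and
\[d(R_v)+g(H_v\cap O(v))\le d(H_v)\le 2-f(H_v)=1+g(H_v).\]
This proves~\eqref{eq:local}.

Sum~\eqref{eq:local} over all vertices. Each edge has one owner and two endpoints, so we obtain $d(H)+g(H)\le 2g(H)+|Z|$. This is the same as $2x(H)\le z(H)+|Z|$. Finally, each side of $G$ contains at most $\lfloor z(H)\rfloor$ vertices of $Z$.
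\qed
\end{proof}

\paragraph{An affine bound on the cost.}
Let $(x,y)$ be feasible for~\eqref{LP}, and let $z$ be given by Lemma~\ref{lem:double}. For each edge $e$ we have $2\max_v x(P_v(e))\ge 1-y(e)$. By (i), some endpoint $u(e)$ of $e$ therefore satisfies
\begin{equation}
\label{eq:guard}
1-z(P_{u(e)}(e))\le y(e).
\end{equation}
We call $u(e)$ the \emph{guard} of $e$, and define the affine function
\[\ell(w)=\sum_{e\in E}c(e)\bigl(1-w(P_{u(e)}(e))\bigr).\]
If $w$ is a matching, then every term is non-negative, and the term of a blocking edge $e$ equals $c(e)$. Together with~\eqref{eq:guard}, this gives
\begin{equation}
\label{eq:ell}
\ell(z)\le k,\qquad\text{and}\qquad c(\bp(M))\le\ell(M)\ \text{ for every matching } M.
\end{equation}

\begin{algorithm}[h]
\caption{\quad Input: a strict bipartite preference system, costs $c$, and a budget $k$.}
\label{alg:main}
\begin{algorithmic}[1]
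\State Find an optimal solution $(x,y)$ of~\eqref{LP} with $\omega\equiv1$.
\State Compute $z$ from $x$ by Lemma~\ref{lem:double}.
\State Choose a guard for each edge according to~\eqref{eq:guard}, and form $\ell$.
\State \textbf{return} a matching that minimizes $\ell$ among those with at least $\lfloor z(E)\rfloor$ edges.
\end{algorithmic}
\end{algorithm}

\noindent\textit{Proof of Theorem~\ref{thm:main}.}
Let $M$ be the output of Algorithm~\ref{alg:main}. The fractional matchings $w$ with $w(E)\ge\lfloor z(E)\rfloor$ correspond to the flows of a network with integer bounds, so they form an integral polytope. Hence the last step is a minimum-cost flow computation, and the algorithm runs in polynomial time. The polytope contains $z$, so~\eqref{eq:ell} gives
\[c(\bp(M))\le\ell(M)\le\ell(z)\le k.\]
Applying Lemma~\ref{lem:double}(ii) to $H=E$, we get
\[2\,\opt\le 2x(E)\le z(E)+2\lfloor z(E)\rfloor<3\lfloor z(E)\rfloor+1\le 3|M|+1.\]
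Since $\opt$ is an integer, $2\,\opt\le 3|M|$.
\qed

\medskip
\paragraph{Aligned utilities.}
If $\omega$ is aligned, then $H_j=\{e:\omega(e)\ge j\}$ is an upper set for each integer $j$. So Lemma~\ref{lem:double}(ii) yields
\begin{equation}
\label{eq:weighted}
\omega\cdot z=\sum_{j\ge1}z(H_j)\ge\frac23\sum_{j\ge1}x(H_j)=\frac23\,\omega\cdot x.
\end{equation}
It remains to round $z$ with respect to both $\omega$ and $\ell$. We do this with the patching technique of Berger et al.~\cite{BBGS11}, followed by a repair step that keeps the budget exact.

\begin{theorem}[$\star$]
\label{thm:aligned}
Fix $\eps>0$. Given a bipartite instance of \MU\ with aligned utilities, possibly with ties, an affordable matching of utility at least $(\frac23-\eps)\opt$ can be found in polynomial time.
\end{theorem}

\paragraph{Several budgets.}
Inequality~\eqref{eq:guard} holds for each edge separately. So a lottery over matchings can respect many budgets at once, for instance one for each agent.

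\begin{corollary}
\label{cor:lottery}
Consider a bipartite instance with aligned utilities, possibly with ties, and any number of cost functions, each with its own budget. In polynomial time one can find a lottery over matchings that meets every budget in expectation, and whose expected utility is at least $2/3$ of that of any other such lottery.
\end{corollary}

\begin{proof}
The transformation of Lemma~\ref{lem:strict} does not depend on the costs, so we may again assume strict preferences. Put one constraint for each budget into~\eqref{LP}. The marginals and blocking probabilities of any lottery meeting the budgets form a feasible solution. Compute $z$ from an optimal solution $(x,y)$, and write it as a convex combination of matchings. By~\eqref{eq:guard}, each edge $e$ blocks with probability at most $y(e)$. The bound on the utility is~\eqref{eq:weighted}.
\qed
\end{proof}

\section{Nearly popular matchings with bounded instability}
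\label{sec:near}

By Theorem~\ref{thm:popular}, we cannot ask our algorithms for a popular matching. In fact, a large affordable matching of unpopularity factor below $2$ need not exist.

\begin{example}
\label{ex:two}
Take $T$ non-cyclic switches and an edge $(a^*,b^*)$ that both of its endpoints rank first. Join $a^*$ to every vertex $b'$ and $b^*$ to every vertex $a'$, and let the primed vertices rank these edges first. Let $(a^*,b^*)$ be the only edge of positive cost, and let $k=0$. The affordable matchings are those containing $(a^*,b^*)$, and the largest has $2T+1$ edges. One with more than $T+1$ edges has an open switch. It loses by four votes to two if we rematch this switch using $(a,b)$, $(a^*,b')$ and $(a',b^*)$.
\end{example}

A larger constant factor, however, costs little. The proof uses Kavitha's levels~\cite{Kav14} on the edges that are allowed to block, and treats the remaining edges so that they stay non-blocking.

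\begin{theorem}
\label{thm:near}
Let $M$ be a matching in a bipartite instance with strict preferences, and let $L\ge1$ be an integer. In $O(L|E|)$ time one can find a matching $N$ such that
\begin{itemize}
\item $\bp(N)\subseteq\bp(M)$,
\item $\omega(N)\ge\frac{L}{L+1}\,\omega(M)$ for every aligned $\omega$, and
\item $N$ has unpopularity factor at most $2L-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Call the edges of $M\cup\bp(M)$ \emph{soft} and the other edges \emph{hard}. Replace each soft edge $e=(a,b)$ by copies $e^1,\dots,e^L$, where $e^i$ has \emph{grade} $i$ at $a$ and grade $L+1-i$ at $b$. A hard edge has a single copy. Its grade at an endpoint $v$ is $L$ if $v$ prefers it to $M(v)$, and $0$ otherwise. Thus a hard edge has grade $0$ at one endpoint at least. Note also that a copy has positive grade at $v$ exactly if $v$ weakly prefers its edge to $M(v)$.

Each vertex ranks copies by decreasing grade, and within a grade by its original preferences. Compute a stable matching $N'$ of this instance, and let $N$ be the corresponding matching of $G$. Let $\gamma(v)$ be the grade of $N'(v)$ at $v$, with $\gamma(v)=0$ if $v$ is unmatched.

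\paragraph{Blocking edges.}
Suppose that $v$ prefers a hard edge $e$ to $N(v)$. Then $v$ also prefers the copy of $e$ to $N'(v)$. This is clear if the copy has grade $L$ at $v$. If it has grade $0$, then $v$ prefers $M(v)$ to $N(v)$, so $\gamma(v)=0$ and the original preferences decide. Since $N'$ is stable, no hard edge blocks $N$.

Next, let $e=(a,b)$ be soft. We claim that
\begin{equation}
\label{eq:grades}
\gamma(a)+\gamma(b)\ge L,\qquad\text{and}\qquad \gamma(a)+\gamma(b)\ge L+2\ \text{ if $e$ blocks $N$.}
\end{equation}
If the sum is less than $L$, then for $i=\gamma(a)+1$ the copy $e^i$ raises the grade of both endpoints, so it blocks $N'$. If $e$ blocks $N$ and the sum is at most $L+1$, then for $i=\max\{\gamma(a),1\}$ the copy $e^i$ lowers neither grade, so again it blocks $N'$. This proves~\eqref{eq:grades}.

In particular, both endpoints of an edge that blocks $N$ have positive grade. They weakly prefer $N$ to $M$, so the edge also blocks $M$.

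\paragraph{Utility.}
If $\gamma(v)>0$, then $\omega(N(v))\ge\omega(M(v))$ by alignment. The two grades of any copy sum to at most $L+1$. Applying~\eqref{eq:grades} to the edges of $M$, we get
\[L\,\omega(M)\le\sum_v\gamma(v)\,\omega(M(v))\le\sum_v\gamma(v)\,\omega(N(v))\le(L+1)\,\omega(N).\]

\paragraph{Unpopularity.}
Put $\alpha(v)=2\max\{\gamma(v),1\}-L-1$, so that $\alpha(v)\ge1-L$. The values of $\alpha$ sum to at most $0$ on each edge of $N$, and $\alpha(v)\le0$ if $v$ is unmatched in $N$.

Let $N^*$ be any matching, and let $W=\{v:N^*(v)\ne N(v)\}$. The set $W$ splits into edges of $N$ and vertices unmatched in $N$, so $\sum_{v\in W}\alpha(v)\le0$. Give $v\in W$ the score $1$ if it prefers $N^*$, and the score $1-2L$ otherwise. The set $W$ also splits into edges of $N^*\setminus N$ and vertices unmatched in $N^*$. On each of these parts, the total score is at most the total of $\alpha$:
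\begin{itemize}
\item a vertex $v$ unmatched in $N^*$ scores $1-2L\le\alpha(v)$;
\item an edge $(a,b)$ that does not block $N$ scores at most $2-2L\le\alpha(a)+\alpha(b)$;
\item an edge $(a,b)$ that blocks $N$ scores $2$, and $\alpha(a)+\alpha(b)\ge2$ by~\eqref{eq:grades}.
\end{itemize}
Hence $\phi(N^*,N)-(2L-1)\,\phi(N,N^*)\le0$.
\qed
\end{proof}

Applying Theorem~\ref{thm:near} to the matchings of Theorems~\ref{thm:main} and~\ref{thm:aligned} gives the following.

\begin{corollary}
\label{cor:near}
Fix $\eps>0$. For bipartite instances with strict preferences and aligned utilities, one can find in polynomial time an affordable matching of utility at least $(\frac23-\eps)\opt$ and unpopularity factor $O(1/\eps)$. For $\omega\equiv1$ and each fixed $L\ge 1$, one can achieve size at least $\frac{2L}{3(L+1)}\opt$ with unpopularity factor at most $2L-1$.
\end{corollary}

Here $\opt$ ranges over all affordable matchings. By Theorem~\ref{thm:ugc}, under the UGC the constant $2/3$ is optimal even if we compare only with the popular ones.

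\section{Conclusion}

We determined how well the size of a bipartite matching can be approximated under a hard budget on its blocking edges. The threshold is $2/3$ in general, where the hardness assumes the UGC, and it is $1/2$ if the matching must be popular. Table~\ref{tab:summary} gives an overview.

Two questions seem particularly interesting. First, does Theorem~\ref{thm:main} extend to many-to-one markets in which each blocking pair is paid for once? Being full of better applicants is not a linear function of the matching, so our affine bound does not apply. Second, what is the least unpopularity factor that allows a ratio above $1/2$ with respect to $\opt$ for $\omega\equiv1$? By Example~\ref{ex:two} and Corollary~\ref{cor:near} it lies between $2$ and $7$.

\begin{table}[h]
\centering\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lllll}
\toprule
requirement & preferences & utilities & achievable ratio & \NP-hard ratio\\
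\midrule
none & ties & $\omega\equiv1$ & $2/3$ (Thm.~\ref{thm:main}) & $2/3+\eps$ (UGC, Thm.~\ref{thm:ugc})\\
none & ties & aligned & $2/3-\eps$ (Thm.~\ref{thm:aligned}) & $2/3+\eps$ (UGC, Thm.~\ref{thm:ugc})\\
none & strict & general & -- & any (Obs.~\ref{obs:general})\\
unpop.\ factor $O(1/\eps)$ & strict & aligned & $2/3-\eps$ (Cor.~\ref{cor:near}) & $2/3+\eps$ (UGC, Thm.~\ref{thm:ugc})\\
popular & strict & $\omega\equiv1$ & $1/2$ (stable) & $1/2+\eps$ (Thm.~\ref{thm:popular})\\
\bottomrule
\end{tabular}
\medskip
\caption{Results for bipartite graphs. All algorithms respect the budget exactly. In the last row the optimum ranges over affordable popular matchings, and in the other rows over all affordable matchings.}
\label{tab:summary}
\end{table}

\appendix

\section{Appendix: Missing proofs}
\label{sec:appendix}

\subsection{Missing proofs from Section~\ref{sec:hardness}}

We certify popularity by dual solutions, following~\cite{KMN11,FKPZ19}. Fix a matching $M$. An endpoint $v$ of an edge $e\notin M$ \emph{votes} $+1$ if it prefers $e$ to $M(v)$, and $-1$ otherwise. The \emph{weight} of $e$ is the sum of its two votes, and edges of $M$ have weight $0$. So the blocking edges are those of weight~$2$.

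A \emph{witness} for $M$ is a vector $\alpha\in\{-1,0,1\}^V$ that sums to $0$, vanishes on unmatched vertices, and has the property that $\alpha(a)+\alpha(b)$ is at least the weight of $(a,b)$ for every edge. An edge is \emph{slack} if this inequality is strict.

\begin{observation}
\label{obs:witness}
If $M$ has a witness, then $M$ is popular, and no popular matching contains a slack edge.
\end{observation}

\begin{proof}
For a matching $N$, the difference $\phi(N,M)-\phi(M,N)$ is the weight of $N$ minus the number of vertices matched in $M$ but not in $N$. This is at most $\sum_v\alpha(v)=0$, and it is negative if $N$ contains a slack edge.
\qed
\end{proof}

The following values of $\alpha$ on $(a,b,a',b')$ satisfy all conditions inside a switch. For an open switch we use $(1,1,-1,-1)$, and for a closed switch $(0,0,0,0)$. We call these the \emph{standard} values. For a closed cyclic switch we may also use $(1,-1,1,-1)$ or $(-1,1,-1,1)$. The vertices of a switch $\sigma$ are denoted by $a_\sigma,b_\sigma,a'_\sigma,b'_\sigma$.

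\medskip\noindent
\textit{Proof of Theorem~\ref{thm:popular}.}
Let $\Gamma$ be an instance of \textsc{3-Colorability} with vertex set $[n]$. Choose an integer $q\ge1$ with $\frac{q+6}{2q+6}<\frac12+\eps$, and put
\[R=(q+2)n,\qquad T=qnR,\qquad k=T+nR.\]
Note that $k=(q+1)nR<R^2$.

\paragraph{Construction.}
Create a cluster $K_0$ of $T$ non-cyclic switches. For each $i\in[n]$ and $h\in[3]$, create a cluster $K_{i,h}$ of $R$ cyclic switches. Connect the switches by
\begin{itemize}
\item \emph{links} $(a_\tau,b_\sigma)$, for all $\sigma\in K_{i,h}$ and $\tau\in K_{i,h+1}$ with $i\in[n]$ and $h\in[2]$;
\item \emph{anchors} $(a_\sigma,b'_\rho)$ and $(a'_\rho,b_\tau)$, for all $\rho\in K_0$, $\sigma\in K_{i,1}$ and $\tau\in K_{i,3}$ with $i\in[n]$;
\item \emph{conflict edges} $(a_\sigma,b_\tau)$, for all $\sigma\in K_{i,h}$ and $\tau\in K_{j,h}$, where $h\in[3]$ and $i<j$ are adjacent in $\Gamma$.
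\end{itemize}
For $h\in[3]$, let $A_h$ list the $a$-vertices of $K_{n,h},\dots,K_{1,h}$, and let $B_h$ list the $b$-vertices of $K_{1,h},\dots,K_{n,h}$, with the clusters in these orders. Let $A'_h$ and $B'_h$ list the $a'$- and $b'$-vertices of the same clusters. Let $A_0,A'_0,B_0,B'_0$ list the corresponding vertices of $K_0$. All unspecified orders are arbitrary. The master lists, from best to worst, are
\[A_1,A'_1,A_2,A'_2,A_3,A'_3,A_0,A'_0\qquad\text{and}\qquad B_1,B'_1,B_2,B'_2,B_3,B'_3,B_0,B'_0.\]

\paragraph{Correctness.}
Call a matching \emph{regular} if each switch is open or closed. With respect to a regular matching, every link and every anchor has weight $0$. An endpoint of a conflict edge votes $+1$ exactly if its own switch is open.

Every popular matching is regular. To see this, first close all switches. The standard values form a witness for which all conflict edges are slack. Next, close $K_0$ and open all other switches. The standard values form a witness for which all links and anchors are slack. By Observation~\ref{obs:witness}, a popular matching uses only edges inside switches. As it is maximal, it is regular.

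We show that the largest popular matching with at most $k$ blocking edges has size $(2q+6)nR$ if $\Gamma$ is 3-colorable, and size $(q+6)nR$ otherwise. This implies the theorem.

\paragraph{Direction ``$\Rightarrow$''.}
Let $\chi$ be a proper 3-coloring. Open $K_0$ and all clusters $K_{i,\chi(i)}$, and close the other switches. This matching is perfect and has $2T+6nR=(2q+6)nR$ edges. No conflict edge joins two open switches, so the blocking edges are the $k$ middle edges of the open switches.

To obtain a witness, use the standard values on open switches. On $K_{i,h}$ use $(1,-1,1,-1)$ if $h<\chi(i)$, and $(-1,1,-1,1)$ if $h>\chi(i)$. Then for $\sigma\in K_{i,h}$ we have $\alpha(a_\sigma)=1$ whenever $h\le\chi(i)$, and $\alpha(b_\sigma)=1$ whenever $h\ge\chi(i)$. So each link and each anchor has an endpoint of value $1$, which suffices for an edge of weight $0$. On a conflict edge, the value of each endpoint is at least its vote. Hence the matching is popular.

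\paragraph{Direction ``$\Leftarrow$''.}
Let $M$ be popular, with at most $k$ blocking edges and more than $T+6nR=(q+6)nR$ edges. Since $M$ is regular, some switch $\rho\in K_0$ is open. Suppose that for some $i$, each cluster $K_{i,h}$ contains a closed switch $\sigma_h$. Replace the two edges of $M$ in $\rho$ and the middle edges of $\sigma_1,\sigma_2,\sigma_3$ by
\[(a_\rho,b_\rho),\quad (a_{\sigma_1},b'_\rho),\quad (a_{\sigma_2},b_{\sigma_1}),\quad (a_{\sigma_3},b_{\sigma_2}),\quad (a'_\rho,b_{\sigma_3}).\]
These edges cover the same ten vertices and have total weight $2$, contradicting the popularity of $M$. So for each $i$ there is a color $\chi(i)$ such that all switches of $K_{i,\chi(i)}$ are open. Adjacent vertices of the same color would give $R^2>k$ blocking conflict edges. Thus $\chi$ is a proper coloring.
\qed

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:ugc}.}
Choose a rational $\delta>0$ with $1+2\delta<(\frac23+\eps)(\frac32-\delta)$. Under the UGC, it is \NP-hard to distinguish graphs $\Gamma$ on $[n]$ that have an independent set of size at least $(\frac12-\delta)n$ from those whose independent sets all have size at most $\delta n$~\cite{KR08}. This is our only use of the conjecture, a proof of which was recently announced~\cite{OAI26}.

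\paragraph{Construction.}
Let $T=\lceil 8n^2/\delta\rceil^{\lceil 2/\eps\rceil}$. For each $i\in[n]$ create a cluster $K_i$ of $T$ non-cyclic switches. For each ordered pair $(i,j)$ of adjacent vertices, join all $a$-vertices of $K_i$ to all $b$-vertices of $K_j$. Each $a$- or $b$-vertex ranks its middle edge first and its other switch edge last. In between, it ranks its edges to other clusters by increasing cluster index, and arbitrarily within a cluster. Put $k=nT$ and $t=\lceil(\frac32-\delta)nT\rceil$.

Let $s=\sqrt{k|V|^{1-\eps}}$. Since $|V|=4nT$, we have $s\le 4nT\cdot T^{-\eps/2}$, and so $2n^2s\le\delta nT$.

\paragraph{Direction ``$\Rightarrow$''.}
Given an independent set of size at least $(\frac12-\delta)n$, open its clusters and close the others. This matching has at least $t$ edges. Every edge between clusters has an endpoint matched to its first choice, so its weight is at most $0$. Hence only middle edges block, and the standard values form a witness.

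\paragraph{Direction ``$\Leftarrow$''.}
Suppose that all independent sets have size at most $\delta n$, and let $M$ have at most $s^2$ blocking edges. We keep counters $p_i$ and $q_i$ for each $i\in[n]$. Initially both equal the number of switches in $K_i$ whose middle edge is not in $M$. Let $\mu_{ij}$ be the number of edges of $M$ between $a$-vertices of $K_i$ and $b$-vertices of $K_j$.

Process the edges of $\Gamma$ in lexicographic order, so that each vertex meets its neighbors in increasing order. When processing $\{i,j\}$, subtract $\mu_{ij}$ from $p_i$ and $q_j$, and subtract $\mu_{ji}$ from $p_j$ and $q_i$. After this step, $p_i$ counts $a$-vertices of $K_i$ that prefer every $b$-vertex of $K_j$ to their situation in $M$. Likewise, $q_j$ counts $b$-vertices of $K_j$ that prefer every $a$-vertex of $K_i$. All $p_iq_j$ edges between these vertices block $M$. Arguing in the same way for the other pair, we get
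\begin{equation}
\label{eq:small}
0\le\min\{p_i,q_j\}\le s\qquad\text{and}\qquad 0\le\min\{q_i,p_j\}\le s.
\end{equation}

We claim that $\Phi=\sum_i|p_i-q_i|$ grows by at most $2s$ in each step. The step leaves $D=p_i-q_j$ and $D'=q_i-p_j$ unchanged. Before the step, $|p_i-q_i|+|p_j-q_j|\ge|D-D'|$. After the step, \eqref{eq:small} gives
\[(p_i,q_j)=(D^++m,\ D^-+m)\qquad\text{and}\qquad(q_i,p_j)=(D'^++m',\ D'^-+m')\]
for some $m,m'\in[0,s]$, where the superscripts denote positive and negative parts. Therefore
\[|p_i-q_i|+|p_j-q_j|\le|D^+-D'^+|+|D^--D'^-|+2s=|D-D'|+2s,\]
which proves the claim. Since $\Phi=0$ initially, we have $\Phi\le n^2s$ at the end.

Counters never increase, so by~\eqref{eq:small} the vertices $i$ with final values $p_i,q_i>s$ form an independent set. Consequently
\[\sum_i p_i\le\sum_i\min\{p_i,q_i\}+\Phi\le\delta nT+ns+n^2s\le2\delta nT.\]
At most $nT$ edges of $M$ cover a $b$-vertex. Every other edge of $M$ has the form $(a_\sigma,b'_\sigma)$, and its $a$-vertex is counted by a final value $p_i$. Hence $|M|\le(1+2\delta)nT<(\frac23+\eps)t$.
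\qed

\subsection{Missing proofs from Section~\ref{sec:algorithm}}

We first prove a version of Theorem~\ref{thm:aligned} with an additive error.

\begin{lemma}
\label{lem:additive}
For strict preferences and aligned utilities of value at most $\tau$, an affordable matching of utility at least $\frac23\opt-\frac32\tau$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Compute $z$, the guards, and $\ell$ from an optimal solution of~\eqref{LP}. Consider the polytope of fractional matchings $w$ with $\ell(w)\le k$, and find a vertex $w$ of it that maximizes $\omega\cdot w$. By~\eqref{eq:ell} and~\eqref{eq:weighted}, $\omega\cdot w\ge\frac23\opt$. If $w$ is integral, we return it.

Otherwise $w$ lies on an edge of the matching polytope. So $w=\lambda M_1+(1-\lambda)M_2$ with $0<\lambda<1$, where $M_1\triangle M_2$ is a single path or cycle $C$~\cite{Chv75}. The edges of $C$ are those on which $w$ is fractional. Assume $\ell(M_2)\le\ell(M_1)$, so that $\ell(M_2)\le k$. If $\ell(M_1)\le k$ or $\omega(M_2)\ge\omega(M_1)$, then one of the two matchings is affordable and has utility at least $\omega\cdot w$. So assume $\ell(M_1)>k$ and $\omega(M_1)>\omega(M_2)$.

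\paragraph{Patching.}
For $p\in E(v)\cup\{\emptyset\}$, let $\ell_v(p)$ be the total cost of the edges guarded by $v$ that $v$ prefers to $p$. Then $\ell(M)=\sum_v\ell_v(M(v))$ for every matching $M$. For each vertex $v$ of $C$, put
\[\xi_v=\tfrac12\bigl(\omega(M_1(v))-\omega(M_2(v))\bigr),\qquad \eta_v=\ell_v(M_1(v))-\ell_v(M_2(v)).\]
The sums of these numbers are $\xi=\omega(M_1)-\omega(M_2)>0$ and $\eta=\ell(M_1)-\ell(M_2)>0$.

List the vertices in their order along $C$, and regard the list as cyclic even if $C$ is a path. The numbers $\xi_v/\xi-\eta_v/\eta$ sum to zero. Rotate the list so that it starts just after a minimum partial sum. Then all partial sums are non-negative. Let $I$ be the longest initial segment, possibly empty, with $\sum_{v\in I}\xi_v\le\lambda\xi$. It is not the whole list, since $\lambda<1$. Thus
\[\sum_{v\in I}\xi_v\ge\lambda\xi-\tau/2\qquad\text{and}\qquad\sum_{v\in I}\eta_v\le\lambda\eta.\]
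We \emph{promise} $\pi(v)=M_1(v)$ to each $v\in I$, and $\pi(v)=M_2(v)$ to every other vertex of $G$. Then
\[\sum_v\ell_v(\pi(v))\le\ell(w)\le k\qquad\text{and}\qquad\frac12\sum_v\omega(\pi(v))\ge\omega\cdot w-\tau/2.\]
Let $M_0$ be the matching of edges promised to both endpoints. An edge promised to exactly one endpoint is an edge of $C$ with exactly one endpoint in $I$, and there are at most two of these. Hence $\omega(M_0)\ge\omega\cdot w-\frac32\tau$.

\paragraph{Repair.}
Let $S$ be the set of edges that both endpoints prefer to their promises. The cost of each such edge is counted at its guard, so $c(S)\le k$. Let $U=\{v:\pi(v)\ne M_0(v)\}$. Then $M_0$ is a stable matching of $G-S-U$.

We put back the vertices of $U$ one at a time, restoring stability as in~\cite{RV90}. Throughout, all blocking edges of the current graph are incident to one unmatched vertex $u$, initially the new vertex. If there are any, add the blocking edge $(u,v)$ that $u$ likes best, and remove the previous matching edge of $v$, if it exists. Only the vertex abandoned by $v$ can now be incident to blocking edges, and it takes the role of $u$. In each step one vertex on the side of $v$ improves and none on that side gets worse, so there are at most $|E|$ steps. By alignment, no step decreases the utility. The final matching is stable in $G-S$, and hence affordable in $G$.
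\qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:aligned}.}
By Lemma~\ref{lem:strict}, assume strict preferences. Let $j=\lceil 3/(2\eps)\rceil$, and let $M^*$ be an optimal matching. We try all matchings with fewer than $j$ edges, so assume $|M^*|\ge j$. Let $\tau$ be the $j$-th largest utility of an edge in $M^*$, so that $\tau\le\opt/j$. Call an edge \emph{heavy} if its utility exceeds $\tau$, and \emph{light} otherwise. The set $F$ of heavy edges of $M^*$ has fewer than $j$ elements. We try all possibilities for $\tau$ and $F$, and return the best affordable matching found.

Consider the correct choice. Let $S_F$ be the set of heavy edges that block $F$, and let $G'$ consist of the light edges that share no endpoint with $F$. By alignment, each vertex prefers all of its heavy edges to all of its light edges. Hence for every matching $M'$ of $G'$, the edges that block $F\cup M'$ in $G$ are those of $S_F$ together with those that block $M'$ in $G'$. In particular, $M^*\setminus F$ is affordable in $G'$ with budget $k-c(S_F)$.

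Apply Lemma~\ref{lem:additive} to $G'$ with this budget, and let $M'$ be the result. Then $F\cup M'$ is affordable in $G$, and
\[\omega(F\cup M')\ge\omega(F)+\tfrac23\,\omega(M^*\setminus F)-\tfrac32\tau\ge\bigl(\tfrac23-\eps\bigr)\opt.\]
This completes the proof.
\qed

\end{document}
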